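\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\fast}{\textsc{Fast}}
\newcommand{\paced}{\textsc{Paced}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\hspace*{1.5em}}

\title{The Guarantees of \textsc{Fast} from a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the guarantees that Breuer, Balkanski and Singer state for \fast, their parallel algorithm for monotone submodular maximization under a cardinality constraint. Much of their analysis concerns a sampling-based search that decides how many random elements to add in an iteration. We show that a formula can replace the search. The bounds on rounds and queries then hold in every execution, and the approximation follows from a telescoping sum, Markov's inequality and the greedy recurrence. The ratio and the success probability are unchanged, the numbers of rounds and queries are smaller, and the assumption on $k$ is weaker. With one additional sampling estimate, the same lemmas prove the theorem for \fast\ with its search left in place.
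\end{abstract}

\section{Introduction}

In this paper we simplify the analysis of parallel submodular maximization. We have value queries to a monotone submodular function $f:2^N\to\mathbb R_{\ge0}$ on $n$ elements, and we want to approximate $\OPT=\max_{|S|\le k}f(S)$. Greedy achieves the ratio $1-1/e$ in $k$ sequential rounds of queries~\cite{NWF78}. Balkanski and Singer~\cite{BS18} obtained a constant ratio in $O(\log n)$ rounds, and the ratio was soon brought arbitrarily close to $1-1/e$~\cite{BRS19a,EN19,FMZ19,CQ19}.

Breuer, Balkanski and Singer~\cite{BBS20} gave bounds with small explicit constants. Their main theorem takes $\eps\in(0,0.1)$ and
\begin{equation}\label{eq:hyp}
\ell=\log\frac{\log k}{\eps},\qquad
k\ge\frac{2\log(2\ell/\delta)}{\eps^2(1-5\eps)},\qquad
m=\frac{2+\eps}{\eps^2(1-3\eps)}\log\frac{4\ell\log n}{\delta\eps^2}.
\end{equation}
It states that \fast\ finds a $1-1/e-4\eps$ approximation with probability $1-\delta$, using at most
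\begin{equation}\label{eq:bounds}
\eps^{-2}\ell^2\log n\ \text{ rounds}\qquad\text{and}\qquad
2\eps^{-2}\ell n+\eps^{-2}\ell^2m\log n\ \text{ queries.}
\end{equation}

\subsection{From searching to scheduling}

Algorithms in this area keep a set $X$ of elements with large marginal contribution, add a random block of $X$ to the solution, and filter $X$. Queries are spent on deciding which block to add. The algorithms of~\cite{BS18,BRS19a} use blocks of a prescribed size, but add one only when its estimated expected value is large. In~\cite{FMZ19} the size is found by sampling. Adaptive sequencing~\cite{BRS19b} tests the prefixes of a random sequence, and \fast\ performs these tests by binary search on a sample of $m$ elements. The analysis must then show both that the block is valuable and that $X$ shrinks quickly.

The simplest related analysis we know is by Chen, Dey and Kuhnle~\cite{CDK21}. They remove the sample and the binary search over prefixes. They still test prefixes, prove that the chosen prefix shrinks $X$ with constant probability, and bound the number of unsuccessful iterations. With a separate algorithm for estimating $\OPT$, they obtain $O(\eps^{-2}\log(n/\eps))$ rounds and $O(\eps^{-2}n)$ queries, with no factor $\ell$. This does not imply~\eqref{eq:bounds}: their query bound holds in expectation, and the number of rounds of their threshold procedure grows with $\log(1/\delta)$.

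\subsection{Our contribution}

We set the block size by a formula and never test the block. We call the resulting simplification of \fast\ \paced. It meets all the guarantees above, including the constants (Theorem~\ref{thm:main}).

\begin{center}
\begin{tabular}{llll}
 & \emph{rounds} & \emph{queries} & \emph{lower bound on $k$}\\[3pt]
\fast~\cite{BBS20} & $\eps^{-2}\ell^2\log n$ & $2\eps^{-2}\ell n+\eps^{-2}\ell^2m\log n$ & $2\eps^{-2}(1-5\eps)^{-1}\log(2\ell/\delta)$\\[2pt]
\paced & $2\eps^{-2}\ell\log n$ & $2\eps^{-2}\ell n$ & $9\eps^{-1}\log(2\ell/\delta)$
\end{tabular}
\end{center}

The proof never has to show that $X$ shrinks. It needs no sample estimates, no grid of prefix lengths, no union bound over iterations, and no rule for abandoning a slow run. Each run has a single failure event.

For completeness we also treat \fast\ with its preprocessing, sampling and search (Theorem~\ref{thm:fast}). The pseudocode and the proof in~\cite{BBS20} disagree in a few places. We follow the proof, and we list the differences in Appendix~\ref{app:fast}. The proof of Theorem~\ref{thm:main} does not use that appendix.

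To our knowledge, the block schedule and its analysis (Lemmas~\ref{lem:cost} and~\ref{lem:risk}) are new. The thresholds and the binary search for $\OPT$ are taken from~\cite{BBS20}, and threshold greedy goes back to~\cite{BV14}. Lemma~\ref{lem:tail} is the standard exponential moment argument (see~\cite{Fre73}), and Lemma~\ref{lem:greedy} is the recurrence of~\cite{NWF78}. These two lemmas play the role that an extension of~\cite{HS17} plays in~\cite{BBS20}.

\subsection{Paper organization}

Section~\ref{sec:overview} explains the schedule, and Section~\ref{sec:algorithm} states the algorithm and the theorems. Appendix~\ref{app:main} contains the complete proof for \paced. Appendix~\ref{app:fast} adapts it to \fast.

\section{\paced\ Overview}\label{sec:overview}

\paragraph{A block is wasteful only if $X$ shrinks.}
Suppose we add $b$ random elements of $X$, and the next filter reduces $|X|$ from $x$ to $x'$. By submodularity, at most $x-x'$ elements of $X$ were below the threshold at any time during the block. The conditional probabilities of drawing such an element therefore sum to at most $b(x-x')/x$. This holds for every $b$.

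\paragraph{Paying for rounds and queries with elements.}
Only $k$ elements are ever added. A constant block size therefore limits the number of rounds, and a block size proportional to $x$ limits the number of queries. In both cases the waste telescopes. For a fixed threshold,
\[
\sum\frac{x-x'}{x}\le1+\frac12+\dots+\frac1n
\qquad\text{and}\qquad
\sum(x-x')\le n,
\]
where the first inequality is the harmonic bound familiar from greedy set cover~\cite{Chv79}. Our block size is the sum of a constant term and a term proportional to $x$.

\section{The Algorithm}\label{sec:algorithm}

Throughout, $2\le k\le n$, $\eps\in(0,0.1)$ and $\delta\in(0,1)$. A query is one evaluation of $f$. The \emph{gain} of $a$ is $f_S(a)=f(S\cup\{a\})-f(S)$, which is nonnegative and nonincreasing in $S$. We set
\[
\alpha=1-e^{-(1-6\eps)},\qquad
r=\lfloor1/\eps\rfloor-1,\qquad
H=\sum_{j=1}^n\frac1j,\qquad
L=\lceil\log_2(\eps^{-1}\ln k)\rceil .
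\]
Algorithm~\ref{alg:full} searches for a guess $v$ of $\OPT$. Each call to its subroutine is a \emph{run}, and uses fresh randomness.

\begin{algorithm}[H]
\caption{The full algorithm, with subroutine $\mathcal A$}\label{alg:full}
\begin{algorithmic}
\STATE query $f(\emptyset)$ and all singletons, and let $a^\star$ be a best singleton
\STATE let $v_j=(1-\eps)^{-j}f(\{a^\star\})$ for $j\ge0$
\STATE $S^\star\leftarrow\{a^\star\}$, \ $\mathit{lo}\leftarrow0$, \ $\mathit{hi}\leftarrow\min\{j: v_j\ge\text{the sum of the $k$ largest singleton values}\}$
\STATE \textbf{while} $\mathit{hi}-\mathit{lo}>1$ \textbf{do}
\STATE \ind $j\leftarrow\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$, \ $S\leftarrow\mathcal A(v_j)$
\STATE \ind \textbf{if} $f(S)\ge\alpha v_j$ \textbf{then} $\mathit{lo}\leftarrow j$, $S^\star\leftarrow S$ \textbf{else} $\mathit{hi}\leftarrow j$
\STATE \textbf{return} $S^\star$
\end{algorithmic}
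\end{algorithm}

\begin{algorithm}[H]
\caption{\paced$(v)$}\label{alg:paced}
\begin{algorithmic}
\STATE $S\leftarrow\emptyset$
\STATE \textbf{for} $r$ \emph{phases} \textbf{do}
\STATE \ind $t\leftarrow(1-\eps)(v-f(S))/k$, \ $X\leftarrow\{a\in N:f_S(a)\ge t\}$
\STATE \ind \textbf{while} $X\ne\emptyset$ \textbf{do}
\STATE \ind\ind $b\leftarrow2\eps^2k\,(1/H+|X|/n)$
\STATE \ind\ind \textbf{repeat} $\lceil b\rceil$ times \hfill (one \emph{block}; no queries are made)
\STATE \ind\ind\ind draw $a$ uniformly from $X$, with replacement, and insert it into $S$
\STATE \ind\ind\ind \textbf{if} this was the $k$th draw of the run \textbf{then return} $S$
\STATE \ind\ind $X\leftarrow\{a\in X:f_S(a)\ge t\}$ \hfill (the \emph{filter})
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $\ell=\ln(\eps^{-1}\ln k)$ and assume $k\ge9\eps^{-1}\ln(2\ell/\delta)$. In every execution, Algorithm~\ref{alg:full} with subroutine \paced\ uses at most $2\eps^{-2}\ell\ln n$ rounds and $2\eps^{-2}\ell n$ queries, and returns at most $k$ elements. With probability at least $1-\delta$, its output has value at least $(1-1/e-4\eps)\OPT$.
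\end{theorem}

The assumption follows from~\eqref{eq:hyp}. It forces $k>100$ and hence $\ell>2$, so the bounds imply~\eqref{eq:bounds}. Reading the logarithms in~\eqref{eq:hyp} and~\eqref{eq:bounds} as binary only strengthens that hypothesis and loosens those bounds.

\begin{theorem}\label{thm:fast}
Let $\lambda\ge L$, and assume $k\ge12\eps^{-1}\ln(2\lambda/\delta)$ and $m\ge2\eps^{-2}\ln\frac{4\lambda\ln n}{\delta\eps^2}$. Algorithm~\ref{alg:full} with subroutine \fast, as specified in Appendix~\ref{app:fast}, uses at most $\eps^{-2}\lambda^2\ln n$ rounds and $2\eps^{-2}\lambda n+\eps^{-2}\lambda^2m\ln n$ queries. With probability at least $1-\delta$, its output has value at least $(1-1/e-4\eps)\OPT$.
\end{theorem}

The proof in~\cite{BBS20} uses $\ell$ as the number of steps of a binary search, that is, as a binary logarithm rounded up. With that reading, $\lambda=\ell$ gives their statement.

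Lemma~\ref{lem:cost} reads the complexity of \paced\ off the schedule. Lemma~\ref{lem:risk} is the telescoping sum, and Lemma~\ref{lem:tail} turns it into a bound on the number of wasted draws. Lemmas~\ref{lem:greedy} and~\ref{lem:search} convert that bound into the approximation ratio.

\begin{thebibliography}{BRS19b}
\small

\bibitem[BBS20]{BBS20}
A.~Breuer, E.~Balkanski and Y.~Singer. The FAST algorithm for submodular maximization. \emph{ICML}, 2020. We refer to the version arXiv:1907.06173.

\bibitem[BRS19a]{BRS19a}
E.~Balkanski, A.~Rubinstein and Y.~Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. \emph{SODA}, 2019.

\bibitem[BRS19b]{BRS19b}
E.~Balkanski, A.~Rubinstein and Y.~Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. \emph{STOC}, 2019.

\bibitem[BS18]{BS18}
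E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. \emph{STOC}, 2018.

\bibitem[BV14]{BV14}
A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.

\bibitem[CDK21]{CDK21}
Y.~Chen, T.~Dey and A.~Kuhnle. Best of both worlds: practical and theoretically optimal submodular maximization in parallel. \emph{NeurIPS}, 2021. arXiv:2111.07917.

\bibitem[Chv79]{Chv79}
V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.} 4, 1979.

\bibitem[CQ19]{CQ19}
C.~Chekuri and K.~Quanrud. Submodular function maximization in parallel via the multilinear relaxation. \emph{SODA}, 2019.

\bibitem[EN19]{EN19}
A.~Ene and H.~L.~Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. \emph{SODA}, 2019.

\bibitem[FMZ19]{FMZ19}
M.~Fahrbach, V.~Mirrokni and M.~Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. \emph{SODA}, 2019.

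\bibitem[Fre73]{Fre73}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1, 1973.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[HS17]{HS17}
A.~Hassidim and Y.~Singer. Robust guarantees of stochastic greedy algorithms. \emph{ICML}, 2017.

\bibitem[NWF78]{NWF78}
G.~L.~Nemhauser, L.~A.~Wolsey and M.~L.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming} 14, 1978.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Analysis of \paced}\label{app:main}

\subsection{Rounds and Queries}

\begin{lemma}\label{lem:cost}
Given $f(\emptyset)$, a run of \paced\ and the evaluation of its output use at most $0.6\,\eps^{-2}H$ rounds and $0.6\,\eps^{-2}n$ queries.
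\end{lemma}

\begin{proof}
A filter is one round that queries $f(S\cup\{a\})$ for $a\in X$. These $|X|$ values include $f(S)$, because $X$ contains an element just drawn. Each filter follows a block of at least $b$ draws, and there are at most $k$ draws. Summing over the filters,
\[
\sum\Big(\frac1H+\frac{|X|}n\Big)\le\frac1{2\eps^2}.
\]
So the filters use at most $0.5\,\eps^{-2}H$ rounds and $0.5\,\eps^{-2}n$ queries. Starting the phases and evaluating the output take at most $r+1\le0.1\,\eps^{-2}$ more rounds, each with at most $n$ queries.
\end{proof}

\subsection{The Approximation}

Call a draw \emph{bad} if its gain is below $t$ at the moment it is inserted. The \emph{risk} of a draw is the fraction of $X$ whose gain is below $t$ just before the draw. This is the conditional probability that the draw is bad, given all earlier draws.

\begin{lemma}\label{lem:risk}
In every run of \paced, the risks sum to at most $4\eps k$.
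\end{lemma}

\begin{proof}
Consider a block, possibly cut short by the $k$th draw. Let $x=|X|$, and let $x'$ be the number of elements of $X$ whose gain is still at least $t$ when the block ends. The first draw has risk $0$, since $X$ has just been computed for the current $S$. There are at most $b$ other draws. Each has risk at most $(x-x')/x$, since gains only decrease. The total risk of the block is therefore at most
\[
b\,\frac{x-x'}{x}
=2\eps^2k\Big(\frac{x-x'}{xH}+\frac{x-x'}{n}\Big)
\le2\eps^2k\sum_{j=x'+1}^{x}\Big(\frac1{jH}+\frac1n\Big).
\]
The next block of the phase starts with $|X|=x'$, so each $j\in\{1,\dots,n\}$ occurs at most once per phase. Thus a phase has total risk at most $4\eps^2k$, and there are at most $1/\eps$ phases.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Y_1,\dots,Y_k\in\{0,1\}$ be adapted to a filtration $(\mathcal F_i)$, and let $q_i=\Pr[Y_i=1\mid\mathcal F_{i-1}]$. If $\sum_iq_i\le\mu$ always, then $\Pr[\sum_iY_i\ge5\mu/4]\le e^{-\mu/36}$.
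\end{lemma}

\begin{proof}
We have $\mathbb E[(5/4)^{Y_i}\mid\mathcal F_{i-1}]=1+q_i/4\le e^{q_i/4}$, so $M=\prod_i(5/4)^{Y_i}e^{-q_i/4}$ has expectation at most $1$. If $\sum_iY_i\ge5\mu/4$, then $\ln(5/4)\ge2/9$ gives $\ln M\ge5\mu/18-\mu/4=\mu/36$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $0\le v\le\OPT$. Let $S$ grow from $\emptyset$ by single insertions, in phases that each begin by setting $t=(1-\eps)(v-f(S))/k$. Suppose that either
\begin{itemize}
\item[(a)] at least $(1-5\eps)k$ insertions have gain at least $t$, or
\item[(b)] $r$ phases end with $f_S(a)<t$ for all $a\in N$.
\end{itemize}
Then the final set satisfies $f(S)\ge\alpha v$.
\end{lemma}

\begin{proof}
The gap $g=v-f(S)$ is initially at most $v$ and never increases. We may assume it stays positive. At all times $t\ge(1-\eps)g/k$, so each insertion in (a) multiplies $g$ by at most $e^{-(1-\eps)/k}$. At the end of a phase in (b), for an optimal set $O$,
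\[
g\le\OPT-f(S)\le\sum_{o\in O}f_S(o)\le kt,
\]
so that phase multiplies $g$ by at most $1-\eps\le e^{-\eps}$. Both $(1-5\eps)(1-\eps)$ and $\eps r$ are at least $1-6\eps$. In either case the final gap is at most $e^{-(1-6\eps)}v$.
\end{proof}

\subsection{The Search for $\OPT$}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:full} makes at most $L$ runs. If each of its runs with $v\le\OPT$ returns a set of value at least $\alpha v$, then $f(S^\star)\ge(1-1/e-4\eps)\OPT$.
\end{lemma}

\begin{proof}
Initially $\mathit{hi}\le\lceil\eps^{-1}\ln k\rceil\le2^L$, which gives the first claim. The inequalities $f(S^\star)\ge\alpha v_{\mathit{lo}}$ and $v_{\mathit{hi}}\ge\OPT$ hold initially, the second by subadditivity. They are preserved, because only guesses above $\OPT$ are rejected. At the end $v_{\mathit{lo}}\ge(1-\eps)v_{\mathit{hi}}$, so $f(S^\star)\ge(1-\eps)\alpha\,\OPT$. By convexity and $e^{0.6}<1.9$, we have $e^{6\eps}\le1+9\eps$. Hence
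\[
(1-\eps)\alpha\ge1-\frac{1+9\eps}{e}-\eps\Big(1-\frac1e\Big)
=1-\frac1e-\Big(1+\frac8e\Big)\eps\ge1-\frac1e-4\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\ell\ge\ln(10\ln2)>1.9$, we have $L\le1+\ell/\ln2\le2\ell$. Since $n\ge k>100$, we have $H\le1+\ln n\le1.5\ln n$. By Lemma~\ref{lem:cost}, the algorithm uses at most $1+1.8\,\eps^{-2}\ell\ln n$ rounds and $n+1+1.2\,\eps^{-2}\ell n$ queries. Both are within the stated bounds.

Consider a run with $v\le\OPT$, conditioned on the earlier runs. Let $Y_i$ indicate that the $i$th draw is made and is bad. By Lemmas~\ref{lem:risk} and~\ref{lem:tail}, fewer than $5\eps k$ draws are bad, except with probability $e^{-\eps k/9}\le\delta/(2\ell)$. Assume this is so. If the run makes $k$ draws, condition (a) of Lemma~\ref{lem:greedy} holds. Otherwise all $r$ phases end with $X=\emptyset$, and (b) holds because gains only decrease. So the run returns value at least $\alpha v$. A union bound over the at most $2\ell$ runs and Lemma~\ref{lem:search} complete the proof.
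\end{proof}

\section{\fast\ with Its Search in Place}\label{app:fast}

\subsection{Description of \fast}

Let $I$ consist of $i_1=1$ and $i_{j+1}=\lceil i_j/(1-\eps)\rceil$, up to and including the first term above $k$. Since $i_2=2$, we have $i_j\ge(1-\eps)^{-j}$ for $j\ge2$. Thus $|I|\le\lceil\eps^{-1}\ln k\rceil$, and a binary search over $I$ takes at most $L$ probes.

\begin{algorithm}[H]
\caption{\fast$(v)$. Sets are inserted in sequence order, and the run stops once $|S|=k$.}
\begin{algorithmic}
\STATE $S\leftarrow\emptyset$
\STATE \textbf{for} $r$ phases \textbf{do}
\STATE \ind $t\leftarrow(1-\eps)(v-f(S))/k$, \ $X\leftarrow N$
\STATE \ind \textbf{while} $X\ne\emptyset$ \textbf{do} \hfill (one \emph{iteration})
\STATE \ind\ind order $X$ uniformly at random as $a_1,\dots,a_{|X|}$, and let $A_i=\{a_j:j\le\min(i,|X|)\}$
\STATE \ind\ind $G\leftarrow\{a_i:f_{S\cup A_{i-1}}(a_i)\ge t\}$, \ $S\leftarrow S\cup G$
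\STATE \ind\ind \textbf{if} $|\{a\in X:f_S(a)\ge t\}|>(1-\eps)|X|$ \textbf{then}
\STATE \ind\ind\ind $R\leftarrow$ a uniformly random subset of $X$ of size $\min(\lceil m\rceil,|X|)$
\STATE \ind\ind\ind say $i$ \emph{passes} if $|\{a\in R:f_{S\cup A_{i-1}}(a)\ge t\}|\ge(1-2\eps)|R|$, and \emph{fails} otherwise
\STATE \ind\ind\ind $i^\star\leftarrow$ the first $i\in I$ that fails, or $\max I$ if none does \hfill (binary search)
\STATE \ind\ind\ind $S\leftarrow S\cup A_{i^\star-1}$
\STATE \ind\ind $X\leftarrow\{a\in X:f_S(a)\ge t\}$
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

Following the failure convention of~\cite{BBS20}, the full algorithm gives up if it is about to exceed either bound of Theorem~\ref{thm:fast}. We have fixed the rounding of $I$, of $m$ and of the number of phases, which their pseudocode limits to fewer than $1/\eps$. There are three other differences from the printed pseudocode. Their proof relies on each of them, and we make no claim about the pseudocode without them.
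\begin{itemize}
\item \textbf{Feasibility.} Insertion stops at $|S|=k$. As printed, inserting $G$ can violate the constraint.
\item \textbf{The prefix.} Their proof uses that the test fails at $i^\star$ and that $X$ is then filtered against $S\cup A_{i^\star-1}$. The printed version takes the last passing position of a grid ending at $k-|S|$, and does not filter after adding the prefix.
\item \textbf{Accepting a guess.} We accept at $\alpha v$, as the last step of their proof does. The printed test has $(1-1/e)v$.
\end{itemize}

\subsection{Analysis of \fast}

We use Hoeffding's inequality~\cite[Theorems 1 and 4]{Hoe63}. Suppose a fraction $p$ of a finite set is marked, and $\hat p$ is the marked fraction of a uniformly random subset of size $s$. Then for $\eta>0$, each of the events $\hat p\ge p+\eta$ and $\hat p\le p-\eta$ has probability at most $e^{-2s\eta^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
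We analyze the algorithm without the rule for giving up, and show that all three guarantees hold together with probability at least $1-\delta$. Put $T=\eps^{-1}\ln n$. The hypotheses give $n\ge k>200$, so $\lambda\ge6$ and $T\ge5/\eps\ge50$. If $t\le0$, then $G=N$ and the run stops while inserting $G$. So $t>0$ in every iteration that gets past this step.

\medskip\noindent\textbf{The samples.}
When $R$ is drawn, let $p_i$ be the fraction of $a\in X$ with $f_{S\cup A_{i-1}}(a)<t$. Call $R$ \emph{accurate} if every $i\in I$ with $p_i<1.5\eps$ passes and every $i\in I$ with $p_i>3\eps$ fails. Both $p_i$ and its sample version are nondecreasing in $i$. It therefore suffices to check the last position of the first kind and the first position of the second kind. Given the past, $R$ is inaccurate with probability at most $2e^{-\eps^2m/2}$, by Hoeffding's inequality. (If $R=X$, it is always accurate.)

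Give an iteration weight $w=1.5$ if it draws a sample and $w=1$ otherwise. While samples are accurate, each iteration either stops the run or discards at least a $w\eps$ fraction of $X$. For $w=1$ this is the \textbf{if} test. For $w=1.5$, either $i^\star$ fails, so $p_{i^\star}\ge1.5\eps$, or $i^\star>k$, so the prefix fills $S$ or is all of $X$. We regard an iteration that stops the run as discarding all of $X$. Within a phase, it follows that
\begin{equation}\label{eq:weights}
\sum w|X|\le n/\eps\qquad\text{and}\qquad\sum w\le T+1.5 .
\end{equation}
The second bound holds because the last iteration starts with $1\le|X|\le ne^{-\eps W}$, where $W$ is the weight of the earlier iterations. It remains valid if the last sample is inaccurate. So, up to and including the first inaccurate sample, each phase draws at most $T/1.5+1\le0.7T$ samples. A run therefore has an inaccurate sample with probability at most $rT\cdot2e^{-\eps^2m/2}\le\delta/(2\lambda)$.

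\medskip\noindent\textbf{Rounds and queries.}
Suppose all samples are accurate. Computing $G$ takes one round of $|X|$ queries, and so does the \textbf{if} test. A third such round is needed only after a prefix is added. These rounds also supply the new value of $f(S)$; if the run stops, the next of them is replaced by the evaluation of the output. A search takes at most $\lambda$ probes, each one round of at most $m+2$ queries.

Since $\lambda+3\le1.5\lambda$, an iteration uses at most $w\lambda$ rounds and, apart from probes, at most $2w|X|$ queries. There are at most $\lambda r$ phases in all, and $r\le\eps^{-1}-1$. By~\eqref{eq:weights}, the totals are at most
\begin{align*}
1+\lambda^2r(T+1.5)&\le\eps^{-1}\lambda^2T &&\text{rounds},\\
n+1+\lambda r\big(2n/\eps+0.7T\lambda(m+2)\big)&\le2\eps^{-2}\lambda n+\eps^{-1}\lambda^2mT &&\text{queries}.
\end{align*}

\noindent\textbf{The approximation.}
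Reveal each sequence one element at a time. Let $q_i$ be the conditional probability that $a_i\notin G$, and call position $i$ \emph{safe} if $q_i\le3\eps$. Whether a position is safe is known before its element is revealed. Apply Lemma~\ref{lem:tail} with $\mu=3\eps k$ to the first $k$ safe positions of the run, padding with zeros if there are fewer. Except with probability $e^{-\eps k/12}\le\delta/(2\lambda)$, at most $3.75\eps k$ of them hold an element outside $G$. Assume this, and assume that the samples of the run are accurate.

Consider an iteration that draws a sample, and let $S_0\subseteq S$ be the solution at its start. Then $q_i$ is the fraction of $a\in X\setminus A_{i-1}$ with $f_{S_0\cup A_{i-1}}(a)<t$. All these elements are counted in $p_i$, as are all elements of $A_{i-1}$, so $q_i\le p_i$. If $i^\star>1$, its predecessor $i^-$ in $I$ passes, so positions $1,\dots,i^-$ are safe. The prefix has at most $i^\star-1\le i^-/(1-\eps)\le(1+1.25\eps)i^-$ elements. Its unsafe positions thus number at most $1.25\eps$ times its safe ones.

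If the run never reaches $|S|=k$, condition (b) of Lemma~\ref{lem:greedy} holds. Otherwise we verify (a). Every insertion from a set $G$ has gain at least $t$, by submodularity. Consider the iterations that get past the insertion of $G$. These are all the iterations except possibly the last, and only they insert prefixes.
\begin{itemize}
\item If they contain at least $k$ safe positions, they make at least $(1-3.75\eps)k$ insertions from their sets $G$.
\item If they contain fewer, the prefixes contribute at most $3.75\eps k$ new elements from safe positions and at most $1.25\eps k$ from unsafe ones. The remaining elements of $S$, at least $(1-5\eps)k$ of them, come from the sets $G$.
\end{itemize}
In both cases (a) holds, so the run returns value at least $\alpha v$ whenever $v\le\OPT$.

Given the earlier runs, a run violates our two assumptions with probability at most $\delta/\lambda$. A union bound over the at most $\lambda$ runs and Lemma~\ref{lem:search} complete the proof.
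\end{proof}

\end{document}
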